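\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\zero}{\mathbf{0}}

\title{A short proof of the collapse of deep and narrow neural nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

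\begin{abstract}
A deep and narrow ReLU neural network (NN) is often initialized with a layer that outputs zero for every input. The collapse theorem of Lu, Su and Karniadakis states that gradient-based training then produces a constant, which is the mean or the median of the target function according to the loss. Here we prove this theorem in three short steps, with no auxiliary lemma, no topology and no induction on the depth. We examine only two places in the network: the first layer with a constant output, and the bias of the last layer. The proof applies to every domain with at least two points, and it requires training to reach only a stationary point. We then recover the estimate of the probability of collapse. Finally, we show that gradient descent with small steps does converge to the mean or to the set of medians, which the original argument takes for granted.
\end{abstract}

\section{Introduction}

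Neural networks (NNs) with one sufficiently wide hidden layer approximate every continuous function on a compact set~\citep{cybenko,hornik}. With the rectified linear unit (ReLU) $\phi(x)=\max(x,0)$, depth can take the place of width: in~\citet{haninsellke}, the authors showed that width $d_{in}+d_{out}$ is enough, where $d_{in}$ and $d_{out}$ are the input and output dimensions. These results concern the existence of good parameters, and training may fail to find them.

In~\citet{lu2018}, the authors identified one such failure, which they called collapse. Their main result, Theorem~4, states that a NN initialized with an identically zero layer is optimized to a constant, namely the mean of the target for the $L^2$ loss and its median for the $L^1$ loss. Their Theorem~8 gives the probability that a fixed input is mapped to zero. \citet{lu2020} restated the collapse theorem for NNs that are initially constant on the training data, and bounded the probability of this event; see also~\citet{shin} and~\citet{rister}. In~\citet{cheridito2020}, the authors used inactive layers to prove that stochastic gradient descent (SGD) can fail to reach the optimal loss, and \citet{jentzen} and \citet{do} obtained such results for a class of optimizers containing Adam. In the opposite direction, gradient descent with the $L^2$ loss converges when the target is constant, both for shallow NNs~\citep{cheridito2021} and for deep ones~\citep{hutzenthaler}.

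Our subject is the proof of the collapse theorem. In~\citet{lu2018}, it rests on a chain of three lemmas (Lemmas~11, 1 and~3 there). Most of the work goes into showing that a constant NN has a zero hidden layer. This is done by induction on the depth, carrying the connectedness of the domain through the layers and perturbing an input near a point where a neuron is active. We replace that argument by one observation: in the first layer with a constant output, the pre-activations are almost surely nonconstant, and zero is the only value that ReLU takes twice. We keep the original one-line reason why a zero layer is never updated. The original proof ends by asserting that the optimizer finds the best constant. We instead differentiate in the last bias, which identifies the constant at every stationary point. The entire proof is Appendix~\ref{app:collapse}.

This comparison is with the proof in~\citet{lu2018}. Versions of its lemmas also appear in~\citet{lu2020}, who already allow finite domains, and in~\citet{shin}, from whom we take our condition on the weights. We have not compared our argument with the appendices of those two papers, and we do not claim the weaker hypotheses as new.

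\section{Examples of collapse in narrow neural networks}\label{sec:examples}

We begin with an example that shows the collapse and the sense in which the theorem has to be read. Let $x$ be uniform on $[-1,1]$ and let $y(x)=x^2$, which has mean $1/3$. Consider
$$\N(x)=w_3\,\phi\big(w_2\,\phi(w_1x+b_1)+b_2\big)+b_3,$$
initialized with zero biases, $w_1,w_3>0$ and $w_2<0$. The second layer outputs zero for every $x$. With the usual convention $\phi'(0)=0$, gradient descent on the $L^2$ loss with step $\eta$ changes only $b_3$, by $b_3\mapsto b_3-2\eta(b_3-1/3)$. For $0<\eta<1$ the NN converges to the mean. For $\eta=1$ it alternates between the constants $0$ and $2/3$. Hence no statement about the mean can hold for every run of every optimizer: one must either consider runs that have been optimized, as the original theorem does, or restrict the steps.

The convention at zero is also necessary. If $\phi'(0)=1$, the inputs $x<0$ contribute a negative derivative with respect to $b_2$. After one step $b_2>0$, the weights and $b_1$ are unchanged, and $\N$ is no longer constant.

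\section{ReLU nets and their optimizers}\label{sec:setup}

Let $\N$ have $L$ layers of widths $N^1,\dots,N^L=d_{out}$, and let $\Omega\subset\R^{d_{in}}$ be its domain. For $\bx^0\in\Omega$ we set
$$\bh^l=\bW^l\bx^{l-1}+\bb^l\quad(1\le l\le L),\qquad \bx^l=\phi(\bh^l)\quad(1\le l<L),\qquad \N(\bx^0)=\bx^L=\bh^L.$$
We regard $\bh^l$ and $\bx^l$ as functions on $\Omega$. A hidden layer $l$, where $1\le l<L$, is \emph{dead} if $\bx^l\equiv\zero$.

Given a distribution on $\Omega$ and a target $\by(\bx^0)$, the $L^p$ loss is $\E\sum_i|\N_i-y_i|^p$ for $p=1,2$. By a change in the loss we mean the expectation of the pointwise change. Between two constant NNs this is always finite for $p=1$, and it is finite for $p=2$ whenever $\E[\by]$ exists. A \emph{median} of $\by$ is a vector $\bc$ with $\PP(y_i\le c_i)\ge1/2$ and $\PP(y_i\ge c_i)\ge1/2$ for every $i$.

Gradients are computed by backpropagation with $\phi'(0)=0$, on minibatches or on the whole distribution. An optimizer is \emph{gradient-based} if it does not move a parameter whose gradients have so far all been zero (compare~\citealp{jentzen}). This includes SGD with or without momentum, AdaGrad, AdaDelta, RMSProp and Adam, as well as BFGS and L-BFGS started from a multiple of the identity matrix.

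We call the parameters \emph{stationary} if no one-sided directional derivative of the loss with respect to $\bb^L$ is negative. This holds wherever the full gradient vanishes, at every local minimum, and at every constant NN that minimizes the loss among constants. The last case is the meaning of ``optimized'' in the proof of~\citet{lu2018}.

\section{Theoretical analysis of the collapse}

We now state the collapse theorem, followed by the probability that it applies. One case of the theorem uses two assumptions:
\begin{itemize}
\item[A1] The domain $\Omega$ contains at least two points.
\item[A2] At initialization, the conditional law of each row of $\bW^l$, given the parameters of layers $1,\dots,l-1$, assigns zero mass to every hyperplane through the origin.
\end{itemize}
\textbf{Remark}: \citet{lu2018} assume that $\Omega$ is also connected and that each row has a density. For independently drawn layers, this implies A2. Some independence is implicit in their argument and cannot be omitted. For example, take $\Omega=[1,2]$, zero biases, $\bW^1=(\alpha,\beta)^T$ and $\bW^2=(\beta,-\alpha)$, with $\alpha,\beta$ independent and uniform on $[1,2]$. Every row has a density and $\N\equiv0$, but no hidden layer is dead, and one small gradient step for the target $y=x$ makes $\N$ nonconstant.

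\begin{theorem}\label{thm:collapse}
Suppose that at initialization either
\begin{itemize}
\item[(a)] some hidden layer is dead, or
\item[(b)] $\N$ is constant on $\Omega$, and A1 and A2 hold.
\end{itemize}
Then the following is true, apart from an event of probability zero in case (b). For any target, any loss and any gradient-based optimizer, $\N$ is constant on $\Omega$ at every iterate and at every limit point of the iterates. At any such point that is stationary, the constant is $\E[\by]$ for the $L^2$ loss, provided that this mean exists, and it is a median of $\by$ for the $L^1$ loss.
\end{theorem}

\noindent\textbf{Remark}: The proof is in Appendix~\ref{app:collapse}. The hypothesis of Theorem~4 of~\citet{lu2018} is that $\bx^l\equiv\zero$ for some layer $l$. For $l<L$ this is case (a), which needs no assumption on the domain or on the weights. For $l=L$ it falls under case (b). The first step of our proof also gives their Lemma~1, and the second gives the vanishing of the gradients.

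\begin{theorem}\label{thm:prob}
Let the biases be zero, and let the rows of the weight matrices be independent, have laws symmetric about the origin, and satisfy A2. Then a fixed nonzero input is mapped to zero with probability $1-q$, where
$$q=\prod_{l=1}^{L-1}\big(1-2^{-N^l}\big).$$
If ReLU is also applied in the last layer, the product extends to $l=L$.
\end{theorem}

This is Theorem~8 of~\citet{lu2018}. Its proof by symmetry was already short (see also~\citealp{haninnica,rister}), and we repeat it for completeness. Independent symmetric weights without atoms satisfy the hypotheses. Atoms cannot be allowed in general, since one ReLU neuron with random $\pm1$ weights maps the input $(1,1)$ to zero with probability $3/4$.

\begin{corollary}\label{cor:prob}
Assume A1 and the hypotheses of Theorem~\ref{thm:prob}, with a linear last layer. Then $\N$ is initially constant with probability at most $1-q$. If $d_{in}=1$, this probability is at least $1-2q$.
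\end{corollary}

Theorem~\ref{thm:prob} and Corollary~\ref{cor:prob} are proved in Appendices~\ref{app:prob} and~\ref{app:cor}. For a 10-layer NN of width 2 with $d_{in}=1$ we have $q=(3/4)^9$, so the probability lies between $0.84$ and $0.93$. This agrees with the collapse rate of about $90\%$ reported by~\citet{lu2018}. The upper bound is theirs, and a sharper lower bound is given in~\citet{lu2020}.

\section{Training collapsed neural networks}

Theorem~\ref{thm:collapse}, like the original proof, identifies the result of a completed optimization. In this section we go beyond that proof and show that gradient descent reaches this result. Let $\theta$ collect all the parameters, and let $\theta_{t+1}=\theta_t-\eta_tG_t$, where $\eta_t>0$ and $G_t$ is the expectation over $\bx^0$ of the backpropagated gradient at $\theta_t$.

\begin{prop}\label{prop:gd}
Suppose that a hidden layer is dead at $\theta_0$, and let $\bc_t$ be the constant value of $\N$ at step $t$. There is $\delta>0$, depending on $\theta_0$ and on the learning problem, with the following properties.
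\begin{itemize}
\item[(a)] For the $L^2$ loss, if $\E[\by]$ exists and $\eta_t=\eta\le\delta$, then $\bc_t\to\E[\by]$.
\item[(b)] For the $L^1$ loss, if $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2\le\delta$, then the distance from $\bc_t$ to the set of medians of $\by$ tends to zero.
\end{itemize}
\end{prop}

\noindent\textbf{Remark}: The proof is in Appendix~\ref{app:gd}. The initial biases are arbitrary, so all the layers after the dead one may move. We use the Lyapunov function of~\citet{hutzenthaler}, which extends that of~\citet{cheridito2021}, and part (a) is essentially their result for constant targets applied to those layers. The identity that makes this function work follows from Euler's formula for homogeneous functions, a familiar tool for ReLU NNs (e.g.,~\citealp{lyu}). The classical analysis of the subgradient method~\citep{shor} then covers the median as well.

\section{Conclusion}

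We proved the collapse theorem from three facts: the first constant layer is almost surely dead, a dead layer is never updated, and stationarity in the last bias is the defining condition of the mean or the median (Theorem~\ref{thm:collapse}). Depth and width play no part in this argument. They enter only through the probability that the NN is constant at the start (Theorem~\ref{thm:prob} and Corollary~\ref{cor:prob}). For gradient descent with small steps we also proved convergence (Proposition~\ref{prop:gd}). For other gradient-based optimizers the NN remains constant, but its convergence depends on the method and on the step sizes.

\appendix

\section{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}

\begin{proof}
i) \emph{Case (b) reduces to case (a).} Condition on the layers before $l$. If $\bx^{l-1}$ takes two values $\bu\ne\bv$, then by A2 every row $\bw$ of $\bW^l$ has $\bw\cdot\bu\ne\bw\cdot\bv$ almost surely. So almost surely, for every $l$, if $\bx^{l-1}$ is nonconstant then every entry of $\bh^l$ is nonconstant.\footnote{These events are measurable, because being constant on $\Omega$ is a closed condition on the parameters.} Now take the first $l$ for which $\bx^l$ is constant. By A1, $l\ge1$, so every entry of $\bh^l$ is nonconstant. Hence $l\ne L$, and $\bx^l=\phi(\bh^l)\equiv\zero$, because zero is the only value that $\phi$ takes twice.

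ii) \emph{The NN stays constant.} While layer $l$ is dead, every backpropagated derivative for layers $1,\dots,l$ contains the factor $\phi'(\bh^l)\equiv\zero$. These layers therefore never move. At every iterate and limit point, $\bx^l\equiv\zero$, and $\N$ is a constant $\bc$.

iii) \emph{The value of the constant.} Adding $s$ to $b^L_i$ adds $s$ to $c_i$. The $L^2$ loss changes by $2s(c_i-\E[y_i])+s^2$, so stationarity gives $c_i=\E[y_i]$. The $L^1$ loss changes by $\E[\,|c_i+s-y_i|-|c_i-y_i|\,]$. Dividing by $|s|$ and letting $s\downarrow0$ or $s\uparrow0$, we obtain by bounded convergence
$$2\,\PP(y_i\le c_i)-1\qquad\text{and}\qquad 2\,\PP(y_i\ge c_i)-1.$$
Stationarity makes both nonnegative, which is the definition of a median.
\end{proof}

\section{Proof of Theorem~\ref{thm:prob}}\label{app:prob}

\begin{proof}
Fix the input and condition on the layers before $l$. If $\bx^{l-1}=\zero$, then $\bx^l=\zero$. Otherwise the entries of $\bh^l$ are independent, symmetric and almost surely nonzero. In that case $\bx^l\ne\zero$ with probability $1-2^{-N^l}$ for a ReLU layer, and with probability $1$ for a linear layer. Multiplying over $l$ gives the probability that the output is nonzero.
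\end{proof}

\section{Proof of Corollary~\ref{cor:prob}}\label{app:cor}

\begin{proof}
Fix a nonzero point of $\Omega$. By step i of Appendix~\ref{app:collapse}, a constant NN almost surely has a dead layer, and since the biases are zero it then maps this point to zero. This gives the upper bound. If $d_{in}=1$, then $\N(\pm s)=s\N(\pm1)$ for $s\ge0$. So $\N\equiv\zero$ unless $\N(1)\ne\zero$ or $\N(-1)\ne\zero$, and each of these two events has probability $q$.
\end{proof}

\section{Proof of Proposition~\ref{prop:gd}}\label{app:gd}

\begin{proof}
Let $F(\bc)=|\bc-\E[\by]|^2$ in part (a) and $F(\bc)=\sum_i\E[\,|c_i-y_i|-|y_i|\,]$ in part (b). In both cases $F$ is a sum of convex functions of the separate coordinates. By the derivatives computed in step iii of Appendix~\ref{app:collapse}, its minimizers are exactly the mean or the medians, respectively. Fix a minimizer $\bmm$ and put $\Delta_t=F(\bc_t)-F(\bmm)\ge0$.

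i) \emph{One step of gradient descent.} Let $J_t$ be the backpropagated Jacobian of the output with respect to $\theta$ at $\theta_t$. It does not depend on the input: its columns vanish for the layers up to the dead one, and the remaining layers always receive $\zero$. Hence $G_t=J_t^T\bg_t$, where $\bg_t$ is $2(\bc_t-\E[\by])$ or $\E[\operatorname{sign}(\bc_t-\by)]$. Since $\bg_t$ is a subgradient of $F$ at $\bc_t$, we have $\bg_t\cdot(\bc_t-\bmm)\ge\Delta_t$.

Fix an input $\bu\in\Omega$. Write each activation as $\phi(h)=\phi'(h)h$, and freeze the factors $\phi'(h)\in\{0,1\}$ at their values for $\theta_t$. The output becomes a polynomial in $\theta$, with value $\bc_t$ and Jacobian $J_t$ at $\theta_t$. Replacing every $(\bW^k,\bb^k)$ by $(\lambda\bW^k,\lambda^k\bb^k)$ multiplies $\bh^k$ by $\lambda^k$, and so multiplies this polynomial by $\lambda^L$. Differentiating at $\lambda=1$ gives
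$$J_tD\theta_t=L\bc_t,$$
where $D$ is the diagonal matrix with entry $1$ for each weight and entry $k$ for each bias of layer $k$.

Let $\theta^*$ have last bias $\bmm$ and all other entries zero. The block of $J_t$ belonging to $\bb^L$ is the identity, so $J_tD\theta^*=L\bmm$. Therefore
$$G_t\cdot D(\theta_t-\theta^*)=L\,\bg_t\cdot(\bc_t-\bmm)\ge\Delta_t.$$
Put $\|\theta\|^2=\theta\cdot D\theta$ and $V_t=\|\theta_t-\theta^*\|^2$, and let $B$ be the ball $\|\theta-\theta^*\|^2\le V_0+1$. There are finitely many choices of the frozen factors, and the Jacobians of the corresponding polynomials are bounded on $B$. So there is $K>0$, independent of the step sizes, with $\|G_t\|^2\le K|\bg_t|^2$ whenever $\theta_t\in B$. Expanding the square gives
\begin{equation}\label{eq:step}
V_{t+1}\le V_t-2\eta_t\Delta_t+K\eta_t^2|\bg_t|^2\qquad\text{whenever }\theta_t\in B.
\end{equation}
We take $\delta=1/(4Kd_{out})$.

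ii) \emph{The $L^2$ loss.} Here $|\bg_t|^2=4\Delta_t$, so Eq.~\ref{eq:step} gives $V_{t+1}\le V_t-\eta\Delta_t$. By induction $\theta_t\in B$ for all $t$, and $\eta\sum_t\Delta_t\le V_0$. Hence $\bc_t\to\E[\by]$.

iii) \emph{The $L^1$ loss.} Here $|\bg_t|^2\le d_{out}$, so Eq.~\ref{eq:step} gives, by induction on $T$,
$$V_T+2\sum_{t<T}\eta_t\Delta_t\le V_0+Kd_{out}\sum_{t<T}\eta_t^2\le V_0+1.$$
Thus $\theta_t\in B$ for all $t$, and $\sum_t\eta_t\Delta_t<\infty$. The quantity $F(\N(\bu))$ is a Lipschitz function of $\theta$ on $B$, so $|\Delta_{t+1}-\Delta_t|\le C\eta_t$ for some constant $C$. It follows that
$$|\Delta_{t+1}^2-\Delta_t^2|\le2C\eta_t\Delta_t+C^2\eta_t^2.$$
The right side is summable, so $\Delta_t$ converges. Its limit is zero, because $\sum_t\eta_t=\infty$ while $\sum_t\eta_t\Delta_t<\infty$. Finally, the sequence $\bc_t$ is bounded and each of its limit points minimizes $F$, so its distance to the set of medians tends to zero.
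\end{proof}

\end{document}
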